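# EXACT ARITHMETIC IN THE CONJUGATE GRADIENT METHOD, WITH AND WITHOUT RESTARTS

Claude

*Autonomous unpublished manuscript*

Powell's study of restart procedures contains a non-terminating conjugate gradient calculation whose recurrence divides at every step and yet produces only integers. We ask whether such cancellation is a property of the method, and whether it survives restarts. The objective function is a strictly convex quadratic, the data are rational and the line searches are exact. Without restarts the cancellation occurs for every Hessian, every downhill first direction and every positive semidefinite preconditioner. It follows that the $k$th iterate has $O(k^2)$ digits, an order that the Fletcher–Reeves method can attain. Also the limit of the iterates can be written with at most one square root.

Steepest descent restarts every $t$ iterations can make the growth exponential, provided that the Hessian has at least $t+2$ distinct eigenvalues. For each $\rho<2t+1$, a positive proportion of integer starting gradients are such that every cycle multiplies the number of digits in the gradient direction by at least $\rho$. When $t=1$ the proportion is one. The constant $2t+1$ cannot be increased.

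## 1. The exact iterates

We consider the minimization of
$$F(x)=\tfrac12x^TAx+b^Tx, \tag{1.1}$$
where $A$ is symmetric and positive definite of order $n\ge2$. Let $P$ be symmetric and positive semidefinite, and write $g_k=\nabla F(x_k)$ and $\gamma_k=g_k^TPg_k$. The point $x_{k+1}$ minimizes $F$ on the line through $x_k$ with direction $d_k$. Any downhill direction may be taken as $d_1$, and the later ones are
$$d_k=-Pg_k+\beta_kd_{k-1}, \tag{1.2}$$
where one of the formulae
$$\beta_k=\frac{\gamma_k}{\gamma_{k-1}},\qquad \beta_k=\frac{g_k^TP(g_k-g_{k-1})}{\gamma_{k-1}},\qquad \beta_k=\frac{g_k^TP(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})} \tag{1.3}$$
is used throughout. The calculation stops if $\gamma_k=0$. When $P=I$ the first two formulae give the Fletcher–Reeves and Polak–Ribière methods. The third gives the method (3.10)–(3.12) of Powell [18].

The freedom in $d_1$ represents a calculation that enters a quadratic region from outside. It usually destroys termination, as Crowder and Wolfe [4] and Powell [17] show. Powell [18, Section 3] solves one such calculation explicitly, with a spherical function of three variables and $P=\operatorname{diag}(0,1,1)$. His iterates are governed by the recurrence
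$$\mu_{k+1}=(1+\mu_k^2)/\mu_{k-1}. \tag{1.4}$$
He remarks that the values $\mu_0=\mu_1=1$ happen to lead to integers, and he finds that the iterates tend to the wrong point $(\frac12(3-\sqrt5),0,0)$. Today (1.4) is recognized as one of the simplest cases of the Laurent phenomenon of Fomin and Zelevinsky [7]. Our question is whether these arithmetic features belong to the example or to the conjugate gradient method.

To measure them, let $h(v)$ be the logarithm of the largest modulus of a component of the non-zero rational vector $v$, after $v$ has been scaled to have coprime integer components. Thus $h(v)$ measures the digits in the direction of $v$, and $\operatorname{size}(v)=h((1,v))$ measures the digits in $v$ itself. An iteration applies a rational function of degree greater than one, so exponential growth of the size is to be expected unless much cancels.

When $d_1=-Pg_1$, the classical Hankel determinant formulae supply the cancellation, rather as in integer-preserving elimination [2], and exact runs of this kind are used as a reference for studying rounding errors [5]. Those formulae depend on the mutual conjugacy of all the search directions, so they describe at most $n$ iterations. In Section 2 we prove an integrality theorem that holds for every first direction and for any number of iterations. Section 3 gives its consequences for the size of the iterates, and also a formula for their limit.

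The closest earlier work known to us is on integrable recurrences. Our equation (2.3) is a relative of the discrete Garnier system of Suris [20], and Lemma 1 is an instance of singularity confinement [9]. Halburd [10] proposes polynomial growth of the size as a test of integrability, and Hone [12] connects hyperelliptic continued fractions with Hankel determinants and Somos sequences.

Section 4 is concerned with restarts. The restarted method on a quadratic was studied by Akaike [1] and Forsythe [8], and Forsythe's conjecture on its limiting directions has now been settled [3]. That work treats the iterates as real vectors, and we know of no determination of their arithmetic growth. For general rational maps Kawaguchi and Silverman [13] conjecture that heights on Zariski dense orbits grow as fast as degrees, and Matsuzawa and Xie [15] find algebraic starting points that nearly achieve this rate. We calculate the degrees for the restarted method exactly. Then, using an idea of Xie [21] and of [15], we obtain the corresponding growth in every cycle on a set of integer starting gradients of positive density.

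## 2. The cancellation of denominators

Let the Fletcher–Reeves method be applied with $P=I$, $A=\operatorname{diag}(1,2)$, $g_1=(1,0)$ and $d_1=-(1,4)$. The next two gradients are
$$g_2=(32,-8)/33,\qquad g_3=(8176,-4288)/9001.$$
The denominator 33 has disappeared after only one iteration. This section explains why.

First we remove the differences between the formulae (1.3). The line searches give $d_k^Tg_k=-\gamma_k$ for $k\ge2$. Hence the last two formulae agree for $k\ge3$, and they make $d_k$ conjugate to $d_{k-1}$. Then $g_{k+1}$ is orthogonal to both of these directions, and therefore to $Pg_k$. In all three cases, therefore,
$$d_k^Tg_k=-\gamma_k,\qquad \beta_{k+1}=\gamma_{k+1}/\gamma_k \tag{2.1}$$
for $k\ge3$. In Sections 2 and 3 we discard at most two iterations and renumber, so that (2.1) holds from $k=1$.

The vectors $p_k=-d_k/\gamma_k$ now satisfy $p_k^Tg_k=1$ and
$$g_{k+1}=g_k-\frac{Ap_k}{p_k^TAp_k},\qquad p_{k+1}=p_k+\frac{Pg_{k+1}}{g_{k+1}^TPg_{k+1}}. \tag{2.2}$$
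Put $u_{2k-2}=(-1)^{k-1}g_k$ and $u_{2k-1}=(-1)^{k-1}p_k$, and let $M_j$ be $P$ for even $j$ and $A$ for odd $j$. The two equations become the single recurrence
$$u_{j-1}+u_{j+1}=M_ju_j/q_j,\qquad q_j=u_j^TM_ju_j. \tag{2.3}$$
It has the same form when read backwards, and the vectors $u_j$ are unchanged if $M_0$ and $M_1$ are multiplied by positive constants. We define
$$\tau_0=\tau_1=1,\qquad \tau_{j+1}=q_j\tau_j^2/\tau_{j-1}. \tag{2.4}$$
In terms of $v_j=\tau_ju_j$ the method is
$$\tau_{j+1}=\frac{v_j^TM_jv_j}{\tau_{j-1}},\qquad v_{j+1}=\frac{\tau_jM_jv_j-\tau_{j+1}v_{j-1}}{\tau_{j-1}}. \tag{2.5}$$

We shall show that all these divisions are exact. For this purpose we regard the entries of $u_0$, $u_1$ and the symmetric matrices $M_0$, $M_1$ as indeterminates. Let $R_j$ be the ring generated over the integers by the entries of $M_0,M_1,u_{j-1},u_j$. Because (2.3) is reversible, induction shows that all the $R_j$ have the same field of fractions. Thus each is a polynomial ring in the stated generators, and no $q_j$ is zero. We also write $r_j=u_j^TM_jM_{j+1}M_ju_j$.

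**Lemma 1.** *Let $\mathcal O$ be a local subring of this field that contains $R_j$. Suppose that $r_j$ is a unit of $\mathcal O$ and that $q_j$ is not. Then $q_ju_{j+1}$, $u_{j+2}$ and $u_{j+3}$ have components in $\mathcal O$, and $q_j^2q_{j+1}$, $q_{j+2}/q_j$ and $r_{j+2}$ are units.*

**Proof.** Write $\epsilon=q_j$, $M=M_j$ and
$$y=\epsilon u_{j+1}=Mu_j-\epsilon u_{j-1}.$$
The quantity $\epsilon^2q_{j+1}=y^TM_{j+1}y$ is congruent to $r_j$ modulo $\epsilon$, so it is a unit. Hence $z=M_{j+1}y/(y^TM_{j+1}y)$ has components in $\mathcal O$. We have $z^Ty=1$ and $u_{j+2}=\epsilon z-u_j$, so $r_{j+2}$ is also congruent to $r_j$. Since $z^TMu_j=1+\epsilon z^Tu_{j-1}$, we find
$$q_{j+2}=-\epsilon(1+\epsilon\sigma),\qquad \sigma=2z^Tu_{j-1}-z^TMz.$$
Finally,
$$u_{j+3}=\frac{Mu_j-\epsilon Mz}{\epsilon(1+\epsilon\sigma)}-\frac y\epsilon=\frac{u_{j-1}-Mz-\sigma y}{1+\epsilon\sigma},$$
and $1+\epsilon\sigma$ is a unit. ∎

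**Theorem 1.** *For every $j$, the quantity $\tau_j$ and the components of $v_j$ are polynomials with integer coefficients in the entries of $M_0,M_1,u_0,u_1$. Their degrees in $(u_0,u_1)$ are at most $j(j-1)$ and $j(j-1)+1$ respectively.*

**Proof.** The ring $R_1$ has unique factorization, so it is the intersection of its localizations at prime elements. Let $\mathcal O$ be one of these localizations. It is enough to show that every $\tau_j$, and every component of every $v_j$, is in $\mathcal O$.

Call $j$ regular if $\tau_{j-1}$ and $\tau_j$ are units of $\mathcal O$, and if $\mathcal O$ is the localization of $R_j$ at a prime ideal. The index 1 is regular. If $j$ is regular and $q_j$ is a unit, then $j+1$ is regular, by (2.4) and the identity $R_j[1/q_j]=R_{j+1}[1/q_j]$.

Suppose that $j$ is regular and $q_j$ is not a unit. The prime ideal of $R_j$ has height one, because $\mathcal O$ has dimension one, and it contains $q_j$. Now $q_j$ is irreducible in $R_j$, being a linear form in the entries of $M_j$ whose coefficients have no common factor. Therefore $q_j$ generates the ideal. It does not divide $r_j$, because the coefficient in $r_j$ of a diagonal entry of $M_{j+1}$ is the square of a component of $M_ju_j$. Thus $r_j$ is a unit and Lemma 1 applies. Together with (2.4), it shows that $\tau_{j+1}/q_j$, $\tau_{j+2}$ and $\tau_{j+3}$ are units, and that $v_{j+1},v_{j+2},v_{j+3}$ have components in $\mathcal O$.

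We claim that $j+3$ is regular. Let $\mathcal O'$ be the localization of $R_{j+3}$ at its intersection with the maximal ideal of $\mathcal O$. Then $\mathcal O'\subseteq\mathcal O$, and an element of $\mathcal O'$ is a unit there if and only if it is a unit of $\mathcal O$. In particular $r_{j+2}$ is a unit of $\mathcal O'$ and $q_{j+2}$ is not. Lemma 1, applied to the reversed sequence $u_{j+3},u_{j+2},\dots,u_{j-1}$, gives $R_j\subseteq\mathcal O'$. Every element of $\mathcal O$ is a quotient of elements of $R_j$ whose denominator is a unit, so $\mathcal O'=\mathcal O$. This proves the claim, and the first assertion follows by induction.

To find the degrees, multiply $u_0$ and $u_1$ by $s$ and let $s\to\infty$. By induction each $u_j$ becomes $\pm su_0+O(1/s)$ or $\pm su_1+O(1/s)$. Hence $q_j$ has order $s^2$, and $\tau_j=\prod_{1\le i<j}q_i^{\,j-i}$ has order $s^{j(j-1)}$. ∎

Thus integer data give integers in (2.5) for as long as the method runs. Powell's example is the case
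$$u_0=(1,0,-1),\quad u_1=\tfrac13(1,1,-2),\quad M_0=\operatorname{diag}(0,1,1),\quad M_1=3I,$$
in which $\tau_{2k-2}=\mu_k$ and $\tau_{2k-1}=1$. These data become integers if the vectors $p_k$ are expressed in a basis of the lattice $\mathbb Z^3+\mathbb Z\,\frac13(1,1,1)$, and the gradients in the dual basis. Therefore the integrality that he noticed is a case of Theorem 1.

## 3. The size and the limit of the iterates

We return to numerical data. A bound on $\tau_j$ will come from a quantity that (2.3) conserves. The scalar product of (2.3) with $u_j$ is $u_{j-1}^Tu_j+u_j^Tu_{j+1}=1$, so $u_{j-1}^Tu_j=u_{j+1}^Tu_{j+2}$. It follows that
$$q_j\,u_{j-1}^TM_{j+1}u_{j+1}=q_jq_{j+1}\,u_{j-1}^T(u_j+u_{j+2})=q_jq_{j+1}(u_{j-1}+u_{j+1})^Tu_{j+2}=q_{j+1}\,u_j^TM_ju_{j+2}.$$
Hence $J=-q_ju_{j-1}^TM_{j+1}u_{j+1}$ is independent of $j$. When $M_0=P$ and $M_1=A$, it has the values
$$J=(p_k^TAp_k)\,g_k^TPg_{k+1}=\gamma_{k+1}\,p_k^TAp_{k+1}. \tag{3.1}$$

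Let $\Lambda$ be the largest eigenvalue of $M_0M_1$, so that $r_j\le\Lambda q_j$. Applying the quadratic form of $M_{j+1}$ to both sides of (2.3), we obtain
$$q_{j-1}q_j+q_jq_{j+1}\le\Lambda+2J. \tag{3.2}$$

**Theorem 2.** *Let $A,b,P,x_1,d_1$ be rational, with total binary length $\ell$. For each of the formulae (1.3), the vectors $x_k$ and $d_k$ have size $O(k^2\ell)$, where the implied constant is absolute. Hence $k$ iterations can be carried out exactly in a time that is polynomial in $k$ and $\ell$.*

**Proof.** The discarded iterations involve a bounded number of matrix and vector operations, so $u_0$ and $u_1$ have size $O(\ell)$. Let $D$ be their least common denominator, and obtain $M_0$ and $M_1$ by clearing the denominators of $P$ and $A$. By Theorem 1, for $j\ge1$ the number $D^{j^2}\tau_j$ is a positive integer and is a denominator for $u_j$.

Put $K=\max(1,q_1,\Lambda+2J)$. Grouping factors in pairs and using (3.2), we find
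$$\tau_{i+1}/\tau_i=q_1q_2\cdots q_i\le K^i.$$
Therefore the denominator is at most $(DK)^{j^2}$, and $\log DK=O(\ell)$.

Because $F$ decreases, $\|g_k\|^2\le\|A\|\,\|A^{-1}\|\,\|g_1\|^2$, and $A^{-1}$ has size $O(\ell)$ by Cramer's rule. Thus $g_k$ and $x_k=A^{-1}(g_k-b)$ have size $O(k^2\ell)$. So does $d_k$, which is the multiple of $x_{k+1}-x_k$ that satisfies $d_k^Tg_k=-\gamma_k$. The last assertion follows if fractions are reduced after each iteration. ∎

The theorem also covers Beale's method, as described in [18], after a restart along an arbitrary downhill direction $d$. The later gradients are orthogonal to $d$, so that method is (1.2) with $P=QQ^T$, where $Q=I-d(Ad)^T/(d^TAd)$.

In Powell's example the size grows only linearly. The next result shows that the exponent in Theorem 2 nevertheless cannot be reduced. It applies to the example at the beginning of Section 2, where $J=32$.

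**Theorem 3.** *Let $n=2$, $P=I$ and $A=\operatorname{diag}(a_1,a_2)$ with $a_1<a_2$. If the Fletcher–Reeves method is applied to rational data with $J\ge15a_2$, then $h(g_k)/k^2$ tends to a positive limit.*

**Proof.** Equation (3.1) gives $g_k^Tg_{k+1}>0$, so there is no termination. Put $w_k=\det(p_k,p_{k+1})$. Since $g_{k+1}$ is orthogonal to $p_k$, equation (2.2) gives $p_k^Tp_{k+1}=\|p_k\|^2$ and $w_k^2=\|p_k\|^2/\gamma_{k+1}$. Thus (3.1) can be written
$$(p_k^Tp_{k+1})(p_k^TAp_{k+1})=Jw_k^2. \tag{3.3}$$
The angle between $p_k$ and $p_{k+1}$ is therefore acute, and its squared sine is at most $1/15$, so it is less than $\pi/12$.

The vector $w_kg_{k+1}$ is $p_k$ turned anticlockwise through a right angle. Hence
$$w_kw_{k+1}\,g_{k+1}^Tg_{k+2}=p_k^Tp_{k+1}>0,$$
and the directions always turn in the same sense. It follows that any thirteen consecutive directions have different slopes.

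By (3.3), the pairs $(s_k,s_{k+1})$ of consecutive slopes lie on the curve
$$(1+ss')(a_1+a_2ss')=J(s-s')^2$$
in the product of two projective lines. Its discriminant with respect to $s'$ is
$$4Ja_2s^4+\{(a_1-a_2)^2+4J(a_1+a_2)\}s^2+4Ja_1,$$
which has four distinct roots. The curve is therefore smooth and of genus one, and we take $(s_1,s_2)$ as the origin of its group law.

Since $s_{k+2}\ne s_k$, each pair is obtained from the previous one by interchanging $s$ and $s'$ and then passing to the other root in $s'$. Both of these involutions have complex fixed points, so each has the form $X\mapsto C-X$. Their composition is thus translation by a rational point $T$.

The order of $T$ exceeds twelve, so it is infinite, because a rational torsion point of an elliptic curve over $\mathbb Q$ has order at most twelve [16]. At the multiples $kT$ of a point of infinite order, the height of the value of a non-constant rational function is asymptotic to a positive multiple of $k^2$ [11, Section B.5]. We apply this to the slope, and note that $h(g_{k+1})=h(p_k)$. ∎

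The square root in Powell's limit is also a general feature. Let $P$ be singular, let the columns of $W$ be a basis of its null space, and put
$$\Omega=W^TA^{-1}W,\qquad \alpha=W^TA^{-1}g_1,\qquad c=W^Tp_1.$$

**Theorem 4.** *If $\gamma_1>0$, then the gradients converge to, or terminate at, the vector $W\Omega^{-1}(\alpha-\Delta c)$, where $\Delta$ is the only positive root of*
$$(\alpha-\Delta c)^T\Omega^{-1}(\alpha-\Delta c)+\Delta=g_1^TA^{-1}g_1. \tag{3.4}$$
*In particular, for rational data all the components of the limit of $x_k$ lie in one field of degree at most two over $\mathbb Q$.*

**Proof.** Let $\Delta_k=\sum_{i<k}1/(p_i^TAp_i)$. Equations (2.2) give $W^Tp_k=c$ for all $k$, and then
$$W^TA^{-1}g_k=\alpha-\Delta_kc,\qquad g_k^TA^{-1}g_k=g_1^TA^{-1}g_1-\Delta_k. \tag{3.5}$$
Hence the gradients are bounded, and $\Delta_k$ increases to a positive limit or final value $\Delta$.

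Inequality (3.2) gives $\gamma_k\le(\Lambda+2J)(\Delta_{k+1}-\Delta_k)$, so $\gamma_k$ tends to zero or reaches zero. Every limiting or final gradient therefore has the form $Ws$. The first equation of (3.5) determines $s$, and the second gives (3.4).

The left side of (3.4) is convex in $\Delta$. At $\Delta=0$ it is the squared length, in the metric of $A^{-1}$, of the projection of $g_1$ on the null space of $P$. This is less than the right side because $\gamma_1>0$, so there is only one positive root. ∎

For non-singular $P$ the same argument gives $g_k\to0$. In Powell's example we have $A=I$, $\Omega=\alpha=1$ and $c=\frac13$. With $s=1-\Delta/3$, equation (3.4) becomes $s^2-3s+1=0$, and its root below one is his limit.

## 4. The effect of restarts

Now let $P=I$, and let the steepest descent direction be used at the start and after every $t$ iterations, as in Table 1 of [18]. We write $g^{(j)}$ for the gradient after $j$ such cycles. When $t=1$ and $A=\operatorname{diag}(1,2,4)$, for example, successive gradients have the directions
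$$(1,1,1),\quad(4,1,-5),\quad(152,17,125),\quad(3584464,\,69241,\,-4368125).$$
After the first step, $h$ is roughly trebled each time. We shall see that the general factor is
$$\delta=2t+1.$$

We scale $A$ to have integer entries, put $m_i=g^TA^ig$, and define
$$\pi_g(z)=\det\begin{pmatrix}m_0&m_1&\cdots&m_t\\ \vdots&\vdots&&\vdots\\ m_{t-1}&m_t&\cdots&m_{2t-1}\\ 1&z&\cdots&z^t\end{pmatrix},\qquad f(g)=\pi_g(A)g. \tag{4.1}$$
The vector $f(g)$ is in the span of $g,\dots,A^tg$ and is orthogonal to $g,\dots,A^{t-1}g$. Hence, if $g$ is real and $f(g)\ne0$, one cycle replaces $g$ by $f(g)/\pi_g(0)$. The components of $f$ are forms of degree $\delta$ with integer coefficients, so
$$h(g^{(j+1)})\le\delta\,h(g^{(j)})+C, \tag{4.2}$$
where $C$ depends only on $A$ and $t$. The same inequality holds for the sizes.

Given $1<\rho<\delta$, we say that cycle $j$ *expands* if $g^{(j+1)}\neq0$ and
$$h(g^{(j+1)})\ge\rho\,h(g^{(j)})>0.$$
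Since $\operatorname{size}(x)\ge h(Ax+b)-O(1)$, the iterates have exponential size if every cycle expands.

**Theorem 5.** *Let $A$ be rational with at least $t+2$ distinct eigenvalues, and let $1<\rho<2t+1$. Let $g^{(0)}$ range over the integer vectors in $[-B,B]^n$, and let $B\to\infty$.*

(a) *The proportion for which all the cycles $j\le\frac12\log_\delta B$ expand tends to one.*

(b) *The proportion for which every cycle expands has a positive lower limit.*

(c) *If $t=1$, the proportion for which every cycle expands tends to one.*

We need some formulae and two lemmas. Let $y_i$ be the coordinates of $g$ in an orthonormal basis of eigenvectors, the eigenvalues $\lambda_1,\dots,\lambda_{t+2}$ being distinct. We allow the $y_i$ to be complex. Then $f_i=\pi_g(\lambda_i)y_i$, and the Cauchy–Binet formula gives
$$\pi_g(z)=\sum_{|S|=t}V_S^2\prod_{i\in S}y_i^2(z-\lambda_i), \tag{4.3}$$
where $V_S$ is the Vandermonde determinant of the eigenvalues with indices in $S$.

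Suppose that the non-zero coordinates have their indices in a set $E\subseteq\{1,\dots,t+2\}$. For $i\in E$ define
$$\omega_i=\prod_{l\in E,\ l\ne i}(\lambda_i-\lambda_l),\qquad y_i^*=\frac1{\omega_iy_i},\qquad \Pi=V_E^2\prod_{l\in E}y_l^2.$$
Note that $y^{**}=y$. If exactly the coordinates in $E$ are non-zero, then (4.3) reduces, for $i\in E$, to
$$f_i=\Pi\,y_i^*\qquad\text{when }|E|=t+1, \tag{4.4}$$
$$f_i=\Pi\,y_i^*(\sigma_0\lambda_i-\sigma_1)\qquad\text{when }|E|=t+2, \tag{4.5}$$
where $\sigma_0=\sum y_l^{*2}$ and $\sigma_1=\sum\lambda_ly_l^{*2}$. Indeed, in the first case only $S=E\setminus\{i\}$ contributes. In the second case the set $S=E\setminus\{i,l\}$ has $V_S^2=V_E^2(\lambda_i-\lambda_l)^2/(\omega_i\omega_l)^2$, and it contributes $\Pi y_i^*(\lambda_i-\lambda_l)y_l^{*2}$.

Write $y=(y',y'')$, where $y'$ contains the first $t+1$ coordinates. By (4.3), none of the $n$ polynomials $\pi_{(y',0)}(\lambda_i)$ is identically zero. At a general point $(y',0)$ the Jacobian of $f$ has two diagonal blocks. One comes from (4.4), and the other is diagonal with entries $\pi_{(y',0)}(\lambda_i)$. Both are non-singular, so $f$ is dominant, which means that its image lies in no hypersurface.

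The first lemma shows that the restarted method has no identical cancellation of the kind found in Theorem 1.

**Lemma 2.** *For every $N$, the components of the $N$-fold composition $f^N$ have no non-constant common factor. Thus $f^N$ has degree $\delta^N$ as a map of projective space.*

**Proof.** Consider the invariant subspace of the first $t+2$ coordinates. A common factor would be homogeneous, so it would vanish on a subset of this subspace of codimension at most one. We show that the zeros of $f^N$ there have codimension at least two.

Vectors with two zero coordinates already form a set of codimension two. By (4.4), a vector with exactly one zero coordinate is mapped to another of the same kind, so it never reaches zero.

It remains to consider the set $G$ of vectors with no zero coordinate. Its subset $Y$ on which $\sigma_0=\sigma_1=0$ has codimension two, because these are independent linear conditions on the numbers $y_i^{*2}$. By (4.5), the image of a point of $G\setminus Y$ has at most one zero coordinate. Therefore an orbit from $G$ can reach zero only by remaining in $G$ until it meets $Y$.

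It is now enough to show that a direction $w$ in $G$ is the image of only finitely many directions in $G$, for then the successive inverse images of $Y$ within $G$ have codimension at least two. If $f(y)$ is a non-zero multiple of $w$, then $y_i^*$ is proportional to $w_i/(\sigma_0\lambda_i-\sigma_1)$. The identity $\sum y_i^{*2}(\sigma_0\lambda_i-\sigma_1)=0$ becomes
$$\sum_i\frac{w_i^2}{\sigma_0\lambda_i-\sigma_1}=0.$$
This equation has finitely many solutions $\sigma_0:\sigma_1$, and each of them determines the direction of $y$. ∎

Lemma 2 does not exclude accidental common factors of the numerical values of $f^N$. The next lemma limits them.

**Lemma 3.** *Let $\delta-1/\delta<\rho<\delta$. There exist an integer $N$, positive constants $a,c,C$ with $c-a\rho^{-N}>\rho$, and a non-zero form $\Phi$ with integer coefficients, such that every rational $g$ with $\Phi(g)\ne0$ satisfies $f^{N+1}(g)\neq0$ and*
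$$h(f^{N+1}(g))\ge c\,h(f^N(g))-a\,h(g)-C. \tag{4.6}$$

**Proof.** We work on projective space of dimension $\nu=n-1\ge2$. The second degree of $f$ is the number of points of a general plane, other than common zeros of the $f_i$, at which two general linear combinations of the $f_i$ vanish. The common zeros include the set on which the first $t$ rows of the matrix (4.1) are dependent. This determinantal set has codimension at most two, so it meets the plane. By Bézout's theorem the second degree is therefore at most $\delta^2-1$. The second degree is submultiplicative for dominant rational maps of projective space [19], so that of $f^N$ is at most $(\delta^2-1)^N$.

Put $\theta=\delta-1/\delta$. Choose a rational $c$ between $\rho$ and $\delta$, and then a positive integer $L$ such that
$$\delta L^{\nu-1}>c\,(L+\delta)^{\nu-1}. \tag{4.7}$$
Since $\theta<\rho$, we can choose $N$ so that $a=L\theta^N$ satisfies $c-a\rho^{-N}>\rho$.

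Let $X$ be a smooth projective variety over $\mathbb Q$, with a birational morphism to projective space, on which $f^N$ and $f^{N+1}$ become morphisms. Let $H_0,H_N,H_{N+1}$ be the pullbacks of a hyperplane by these three morphisms. They are nef divisors. The class $\delta H_N-H_{N+1}$ is effective, because $f$ is given by forms of degree $\delta$.

The intersection numbers $e_i=H_N^i\cdot H_0^{\nu-i}$ are the degrees of $f^N$. They are positive, and they satisfy the Khovanskii–Teissier inequalities $e_{i-1}e_{i+1}\le e_i^2$ [14, Section 1.6]. Lemma 2 gives $e_1=\delta^N$, and we have shown that $e_2/e_1\le\theta^N$. Hence
$$e_{i+1}\le\delta^N\theta^{Ni}.$$

Let $D=H_{N+1}+aH_0$. Keeping one term of the binomial expansion and using Lemma 2 again, we find
$$D^\nu\ge\nu a^{\nu-1}\delta^{N+1}.$$
Replacing the factors $D$ one at a time by $\delta H_N+aH_0$, we find
$$D^{\nu-1}\cdot H_N\le(\delta H_N+aH_0)^{\nu-1}\cdot H_N\le\delta^N(a+\delta\theta^N)^{\nu-1}.$$
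Thus (4.7) gives $D^\nu>\nu\,D^{\nu-1}\cdot(cH_N)$.

Siu's criterion [14, Theorem 2.2.15] states that, when two nef rational divisors satisfy this inequality, their difference is big. A positive multiple of $H_{N+1}+aH_0-cH_N$ is therefore equivalent to an effective divisor over $\mathbb Q$. Weil heights are additive and compatible with morphisms up to bounded functions, and the height of an effective divisor is bounded below off its support [11, Theorem B.3.2].

We obtain (4.6) by choosing $\Phi$ to vanish on three proper closed sets: the image of that support, the set over which $X$ is not isomorphic to projective space, and the zeros of $f^{N+1}$. ∎

**Proof of Theorem 5.** We may increase $\rho$ so that Lemma 3 applies. Write $g=g^{(0)}$ and $h_j=h(f^j(g))$. "Almost all" will mean a proportion that tends to one.

We begin with the first $N$ cycles. Fix $i\le N$. For integer polynomials whose common zeros have codimension at least two, Ekedahl's sieve [6] states that the integer points at which some prime greater than $M$ divides all the values have an upper density that tends to zero as $M\to\infty$. It applies to $f^i$ by Lemma 2. For each smaller prime $p$, the density of the points at which $p^e$ divides a given non-zero polynomial tends to zero as $e\to\infty$. Hence, for almost all $g$, the greatest common divisor of the components of $f^i(g)$ is at most $\log B$.

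Also the largest component has modulus at least $B^{\delta^i}/\log B$ for almost all $g$, because the real zeros of a non-zero form have measure zero. Therefore almost all $g$ satisfy
$$h_i=(\delta^i+o(1))\log B,\qquad 0\le i\le N, \tag{4.8}$$
and for them the first $N$ cycles expand.

Suppose that (4.8) holds, that $j\ge N$, that all cycles before cycle $j$ expand, and that $\Phi(f^{j-N}(g))\ne0$. Then $h_{j-N}\le\rho^{-N}h_j$, and (4.6) gives
$$h_{j+1}\ge(c-a\rho^{-N})h_j-C\ge\rho h_j.$$
The last inequality holds for large $B$, uniformly in $j$, because $h_j\ge h_0$. Thus it remains only to keep the orbit off the hypersurface $\Phi=0$.

(a) Since $f$ is dominant, $\Phi\circ f^j$ is a non-zero polynomial of degree $\delta^j\deg\Phi$. The proportion of the integer points of the cube at which it vanishes is at most $\delta^j\deg\Phi/B$. The sum of these proportions over $j\le\frac12\log_\delta B$ is $O(B^{-1/2})$.

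(b) We construct congruence conditions that are preserved by $f$ and that imply $\Phi\ne0$. Expand
$$\Phi=\sum_\kappa\Phi_\kappa(y')\,(y'')^\kappa$$
in monomials of $y''$. Choose positive integers $b_i$, for $i>t+1$, such that $\sum b_i\kappa_i$ is least at just one multi-index $\bar\kappa$ among those with $\Phi_\kappa\ne0$. The form
$$\Psi(y')=\Phi_{\bar\kappa}(y')\prod_{i=1}^n\pi_{(y',0)}(\lambda_i)$$
is not zero. We can therefore choose a rational vector $\eta$, with $t+1$ non-zero components, such that $\Psi(\eta)\Psi(\eta^*)\ne0$. Here the star and the $\omega_i$ refer to $E=\{1,\dots,t+1\}$.

The eigenvalues and the orthonormal eigenvectors may be taken in a number field, and this field embeds in the $p$-adic numbers for infinitely many primes $p$. We choose such a prime so large that the eigenvalues, the components of the eigenvectors and the coefficients of the $\Phi_\kappa$ are $p$-adic integers, while $\Psi(\eta)$, $\Psi(\eta^*)$, the $\eta_i$ and the $\omega_i$ are units.

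Let $U$ be the set of $y\in\mathbb Z_p^n$ such that $y'$ is congruent modulo $p$ to a unit multiple of $\eta$ or of $\eta^*$, and such that $y_i$ has valuation exactly $b_i$ for each $i>t+1$. On $U$ every $\pi_y(\lambda_i)$ is a unit, so $f$ preserves the valuation of each coordinate. By (4.4), it interchanges the two possibilities for $y'$. Hence $f(U)\subseteq U$.

On $U$ the term of $\Phi$ with index $\bar\kappa$ has a smaller valuation than all the other terms, so $\Phi$ does not vanish. Finally, $U$ is a non-empty union of residue classes modulo a power of $p$, and the change of coordinates from $g$ to $y$ is invertible over $\mathbb Z_p$. The integer vectors $g$ that correspond to points of $U$ thus have positive density, and almost all of them satisfy (4.8).

(c) When $t=1$ we have $f(g)=m_0Ag-m_1g$ and $n\ge3$. The form $m_0=g^Tg$ is irreducible, and it does not divide $m_1$ because $A$ is not a multiple of $I$. Write $\Phi=m_0^e\Phi_0$, where $m_0$ does not divide $\Phi_0$.

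Suppose that a prime $p$ divides $m_0(g)$ but not $m_1(g)\Phi_0(g)$. Then $f(g)$ is a non-zero multiple of $g$ modulo $p$, so it has the same property. It follows that $f^j(g)$ and $\Phi_0(f^j(g))$ are non-zero for all $j$. Since $m_0$ is positive on non-zero real vectors, the orbit avoids $\Phi=0$.

Modulo $p$ the form $m_0$ has $(1+o(1))p^{n-1}$ zeros, of which $O(p^{n-2})$ are zeros of $m_1\Phi_0$. Thus $p$ is suitable for a proportion $(1+o(1))/p$ of the vectors $g$. These conditions are independent for different primes, by the Chinese remainder theorem, and $\sum1/p$ diverges. Hence almost all $g$ have a suitable prime. ∎

Inequality (4.2) shows that no factor larger than $2t+1$ can be sustained. The condition on the eigenvalues is also sharp. With at most $t$ distinct eigenvalues the first cycle terminates. With exactly $t+1$, equation (4.4) shows that either there is termination or $g^{(j+2)}$ is a fixed multiple of $g^{(j)}$, so the size grows at most linearly.

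Some starting points must be excluded even when every eigenvector is present. For example, if $t=1$, $A=\operatorname{diag}(1,2,4,5)$ and $g^{(0)}=(1,1,1,1)$, then every step-length is $\frac13$. We have not proved that the proportion in part (b) tends to one when $t\ge2$, nor have we found the growth factor for Beale restarts on a fixed schedule.

These results concern exact arithmetic, and they are not an argument against restarting a floating point calculation. They identify something that a steepest descent restart gives up. On a quadratic function the term $\beta_kd_{k-1}$ makes old denominators cancel for as long as the iteration continues, even when the mutual conjugacy of the search directions has been lost.
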